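# THE SHARP MINIMAX ERROR OF PROJECTION-FREE NON-SMOOTH CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex $G$-Lipschitz function over a convex set of radius $R$ with $N$ sub-gradient calls and $K$ linear minimizations over the set. We give a projection-free algorithm with error at most $GR\sqrt{1/N+1/K}$ for all $N,K\ge1$. In high dimension this is optimal, including the leading constant, among all randomized algorithms as $N,K\to\infty$. For $N=K=T-1$, the bound $3RG/\sqrt T$ of Asgari and Neely, later reduced to $2RG/\sqrt T$, therefore has the optimal form $(\sqrt2+o(1))RG/\sqrt T$. When the order of the oracle calls is prescribed, we determine the minimax error exactly at every finite horizon: it is the value of a semidefinite program with $3\times3$ blocks, and the algorithm attains it. The upper bound extends to stochastic sub-gradients.

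**Key words.** Projection-free optimization, Non-smooth convex programming, Oracle complexity, Minimax error

**MSC codes.** 90C25, 90C60, 90C22

## 1. Introduction

Projected sub-gradient descent (PGD) minimizes a convex $G$-Lipschitz function over a convex set $\mathcal X$ of radius $R$ with error $GR/\sqrt{N+1}$ after $N$ steps. This bound is exact in the Black-Box model [9]. Each step needs a projection onto $\mathcal X$. On sets such as the nuclear norm ball it is much cheaper to call a *linear minimization oracle* (LMO), which maps a vector $c$ to a point of $\operatorname{Argmin}_{x\in\mathcal X}\langle c,x\rangle$.

Asgari and Neely [1, Theorem 3.1] showed that $T-1$ sub-gradients and $T-1$ LMO calls suffice for error $3RG/\sqrt T$. The exponent of $T$ cannot be improved without dependence on the dimension. This leaves two questions. How much accuracy is really lost by giving up projections? And at what rate can calls to one oracle be traded for calls to the other? This paper answers both.

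### 1.1. Main Result

Let $\mathcal E(N,K)$ be the smallest dimension-free worst-case error achievable with $N$ sub-gradient calls and $K$ LMO calls, under the assumptions of [1]. Theorems 3.3 and 5.1 show that for all $N,K\ge1$,

$$
\frac{s}{1+s}\,GR\;\le\;\mathcal E(N,K)\;\le\; s\,GR,\qquad s\stackrel{def}{=}\sqrt{\frac1N+\frac1K}. \tag{1.1}
$$

The upper bound comes from a deterministic single-loop algorithm with explicit step sizes. The lower bound allows randomization, function values, arbitrary queries, and an adaptive choice of which oracle to call next. For $N=K=T-1$ the bounds compare as follows.

| Result | Error divided by $GR$ |
|---|---|
| Upper bound of [1] | $3/\sqrt T$ |
| Best earlier upper bound known to us [2, 3] | $2/\sqrt T$ |
| Upper bound of Theorem 3.3 | $\sqrt2/\sqrt{T-1}$ |
| Lower bound of Theorem 5.1 | $\sqrt2/(\sqrt{T-1}+\sqrt2)$ |
| Earlier lower bound, counting sub-gradients only [9] | $1/\sqrt T$ |

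Thus replacing each projection by one linear minimization costs asymptotically a factor of exactly $\sqrt2$. If the order of the calls is prescribed, for example alternating as in [1], Theorem 5.2 closes the remaining lower-order gap and gives an exactly optimal algorithm for every horizon.

### 1.2. History and Related Work

Linear minimization was introduced for smooth objectives by Frank and Wolfe [10]. For non-smooth objectives, error $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ sub-gradients [14] and $\Omega(\varepsilon^{-2})$ LMO calls [13]. Each of these bounds counts one oracle only. Even with the best constants, bounds of this kind give only about $GR\max\{N^{-1/2},K^{-1/2}\}$, so (1.1) needs an instance in which the two oracles interact.

The MOLES algorithm [15] first attained $O(\varepsilon^{-2})$ calls to both oracles, and [1] did so with a single loop. The work [3, Theorem 1] gives error $2GD/\sqrt T$, where $D$ is the diameter of $\mathcal X$. The revised version [2] of [1] derives the same bound from optimistic primal-dual updates. Its proof uses only distances from the initial point, so it gives $2GR/\sqrt T$. One may always take $R\le D$, so our upper bound also improves the bound stated with the diameter. Zhao [18] treats Hölder smooth objectives. Halbey, Welzel and Pokutta [12] obtain logarithmic dependence on $1/\varepsilon$ at the price of polynomial dependence on the dimension.

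In another line of work, exact constants are found by semidefinite programming. This is the performance estimation approach of Drori and Teboulle [8]. It led to exact minimax results for a single oracle [6, 9], and has been applied to online Frank-Wolfe methods [16].

We use several earlier ideas. Keeping an unconstrained primal sequence and a dual sequence, and averaging the LMO answers, comes from [1, 2, 3]. Reading a fixed-step method off dual multipliers follows Drori and Taylor [7]. Hiding a chain-structured instance by a random rotation is standard [5, 17], and ordering the pieces of a maximum by small multiples of the norm appears in [11]. The new ingredients are a $2\times2$ matrix potential that couples the two oracles, and a single hard instance that works for every order of calls.

## 2. Preliminaries

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $x^{(i)}$ is the $i$-th coordinate of $x$. For symmetric matrices, $\langle P,M\rangle=\operatorname{tr}(PM)$, the entries of $M$ are $M^{ij}$, and $P^+$ is the pseudo-inverse. We use the Schur complement criterion:

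$$
\begin{pmatrix}P&\omega\\ \omega^\top&\lambda\end{pmatrix}\succeq0
\iff P\succeq0,\quad PP^+\omega=\omega,\quad \omega^\top P^+\omega\le\lambda. \tag{2.1}
$$

### 2.1. Problem setup

The problem is $\min_{x\in\mathcal X}f(x)$, and $x^*$ denotes a minimizer. As in [1], $f$ is convex and $G$-Lipschitz on $\mathbb R^n$. The set $\mathcal X$ is closed, convex, and contained in the ball of radius $R$ around a given point $x_1\in\mathcal X$. There are two kinds of calls:

- $\mathsf S$: given $z\in\mathbb R^n$, return $f(z)$ and some element of $\partial f(z)$.
- $\mathsf L$: given $z\in\mathbb R^n$, return some element of $\operatorname{Argmin}_{x\in\mathcal X}\langle z,x\rangle$.

An *instance* consists of $f$, $\mathcal X$ and the two oracles. A *method* knows $n,G,R,x_1$. It chooses each oracle, each query and its output $\hat x$ measurably from the previous answers and a random seed. Its output must lie in $\mathcal X$ almost surely on every instance. The *order* of a run with $m$ calls is the word $\sigma\in\{\mathsf S,\mathsf L\}^m$ listing the oracles called. Define

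$$
\mathcal E(N,K)\stackrel{def}{=}\sup_n\ \inf_{\text{methods}}\ \sup_{\text{instances in }\mathbb R^n}\ \mathbb E\{f(\hat x)-f(x^*)\},
$$

where the methods make $N$ calls of type $\mathsf S$ and $K$ of type $\mathsf L$. A method making fewer calls can be padded with dummy calls. For a fixed word $\sigma$, define $\mathcal E(\sigma)$ in the same way using methods whose order is always $\sigma$.

### 2.2. Normalization

Replace $f$ by $x\mapsto f(x_1+Rx)/(GR)$ and $\mathcal X$ by $(\mathcal X-x_1)/R$. This divides all errors by $GR$ and gives

$$
G=R=1,\qquad x_1=0\in\mathcal X\subseteq\mathbb B. \tag{2.2}
$$

The algorithm and all proofs are written under (2.2). The theorems are stated in the original units.

## 3. Projection-free Algorithm for Deterministic Optimization

The parameters of the algorithm do not depend on the instance. They are collected in the following object.

**DEFINITION 3.1 (Certificate).** *Fix $\sigma\in\{\mathsf S,\mathsf L\}^m$. Given numbers $w_t,\lambda_t\ge0$ for $1\le t\le m$, put*

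$$
\omega_t=\begin{pmatrix}-w_t\\0\end{pmatrix},\ \ \Delta_t=\begin{pmatrix}0&w_t\\w_t&\lambda_t\end{pmatrix}\ \text{ if }\sigma_t=\mathsf S;\qquad
\omega_t=\begin{pmatrix}0\\w_t\end{pmatrix},\ \ \Delta_t=\begin{pmatrix}\lambda_t&-w_t\\-w_t&0\end{pmatrix}\ \text{ if }\sigma_t=\mathsf L.
$$

*These numbers and symmetric $2\times2$ matrices $P_0,\dots,P_m$ form a certificate for $\sigma$ if*

$$
\begin{pmatrix}P_t&\omega_t\\ \omega_t^\top&\lambda_t\end{pmatrix}\succeq0,\qquad P_{t-1}=P_t+\Delta_t\qquad(1\le t\le m), \tag{3.1}
$$

$$
P_0^{12}\ge0,\qquad P_0^{12}+\sum_{\sigma_t=\mathsf L}w_t=1,\qquad \sum_{\sigma_t=\mathsf S}w_t\le1. \tag{3.2}
$$

**Algorithm 3.1** Projection-free algorithm with two budgets

1. Require an order $\sigma$ and a certificate for it. Set $y_0=q_0=0$.
2. For $t=1,\dots,m$:
   - If $w_t=0$, make a dummy call and set $u_t=0$.
   - If $w_t>0$ and $\sigma_t=\mathsf S$, obtain $g_t\in\partial f(z_t)$ at $z_t=y_{t-1}+\frac{\lambda_t}{w_t}q_{t-1}$, and set $u_t=g_t-q_{t-1}$.
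   - If $w_t>0$ and $\sigma_t=\mathsf L$, obtain $v_t\in\operatorname{Argmin}_{x\in\mathcal X}\langle q_{t-1}-\frac{\lambda_t}{w_t}y_{t-1},x\rangle$, and set $u_t=v_t-y_{t-1}$.
   - With $\theta_t=P_t^+\omega_t\in\mathbb R^2$, set $y_t=y_{t-1}+\theta_t^{(1)}u_t$ and $q_t=q_{t-1}+\theta_t^{(2)}u_t$.
3. Return $\bar x=\sum_{\sigma_t=\mathsf L}w_tv_t$.

By (3.2), $\bar x$ is a convex combination of $x_1=0$ and the LMO answers, so it is feasible. The algorithm uses no function values, and each step takes $O(n)$ operations besides the oracle call.

**THEOREM 3.2 (Error of a certificate).** *For every order and every certificate, Algorithm 3.1 satisfies*

$$
f(\bar x)-f(x^*)\le \tfrac12\,GR\operatorname{tr}P_0 .
$$

*Proof.* See Appendix A. ∎

We now give explicit parameters. Fix $N,K\ge1$ and set

$$
m=N+K,\qquad \alpha=\frac1{N+1},\qquad \beta=\frac1{K+\sqrt K},\qquad c_m=\alpha,\qquad p_m=\alpha^2+\alpha\beta .
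$$

For $t=m,m-1,\dots,1$, define

$$
(\sigma_t,w_t,c_{t-1})=
\begin{cases}
(\mathsf L,\ \beta,\ c_t-\beta)&\text{if }c_t>0\text{ and fewer than }K\text{ letters }\mathsf L\text{ have been assigned},\\
(\mathsf S,\ \alpha,\ c_t+\alpha)&\text{otherwise},
\end{cases} \tag{3.3}
$$

$$
p_{t-1}=p_t\left(1+\frac{w_t^2}{p_t-c_t^2}\right). \tag{3.4}
$$

Then set $a_0=b_0=\sqrt{p_0}$ and, for $t=1,\dots,m$,

$$
(a_t,b_t)=\begin{cases}(a_{t-1}\,p_t/p_{t-1},\ b_{t-1})&\text{if }\sigma_t=\mathsf L,\\ (a_{t-1},\ b_{t-1}\,p_t/p_{t-1})&\text{if }\sigma_t=\mathsf S.\end{cases} \tag{3.5}
$$

Finally, put $P_t=\begin{pmatrix}a_t&c_t\\c_t&b_t\end{pmatrix}$ and $\lambda_t=\operatorname{tr}P_{t-1}-\operatorname{tr}P_t$.

**THEOREM 3.3 (Convergence of Algorithm 3.1).** *For all integers $N,K\ge1$, these parameters are well defined and form a certificate. With them, Algorithm 3.1 makes $N$ sub-gradient calls and $K$ LMO calls, and*

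$$
f(\bar x)-f(x^*)\le GR\sqrt{\frac1N+\frac1K}.
$$

*Proof.* See Appendix B. ∎

## 4. Projection-free Algorithm for Stochastic Optimization

Suppose a query at $z_t$ returns a random vector $\hat g_t$. Assume that, given the past, its mean lies in $\partial f(z_t)$ and the mean of $\|\hat g_t\|^2$ is at most $B^2$, where $B\ge G$. Run Algorithm 3.1 with $\hat g_t$ in place of $g_t$.

**THEOREM 4.1 (Convergence with stochastic sub-gradients).** *Let $N,K\ge1$ and take the parameters of Theorem 3.3.*

*(i) If the problem is normalized with $B$ in place of $G$, then*

$$
\mathbb E\{f(\bar x)\}-f(x^*)\le BR\sqrt{\frac1N+\frac1K}.
$$

*(ii) If the problem is normalized with $G$, and $\kappa=\sqrt{(B^2/G^2-1)/(N+1)}$ is added to every $P_t^{11}$, then*

$$
\mathbb E\{f(\bar x)\}-f(x^*)\le GR\sqrt{\frac1N+\frac1K}+R\sqrt{\frac{B^2-G^2}{N+1}}.
$$

*Proof.* See Appendix C. ∎

For $N=K=T-1\ge1$, part (ii) is strictly smaller than the bound $(B+2G)R/\sqrt T$ of [1, Theorem 4.1]. Part (i) reduces the leading constant $2$ of [3, Theorem 1] to $\sqrt2$. The exact oracle with $G=B$ is a special case, so by the next section the constant in (i) is optimal among bounds that depend only on $B$ and $R$.

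## 5. Optimality

**THEOREM 5.1 (Lower bound for all methods).** *For all integers $N,K\ge1$, with $s=\sqrt{1/N+1/K}$,*

$$
\mathcal E(N,K)\ge\frac{s}{1+s}\,GR .
$$

*Proof.* See Appendix D. ∎

This completes (1.1). As an application, suppose a sub-gradient costs $C_{\mathsf S}>0$ and an LMO call costs $C_{\mathsf L}>0$. Minimizing $C_{\mathsf S}N+C_{\mathsf L}K$ for a given value of $s$ shows that the cheapest pair of budgets guaranteeing error $\varepsilon$ costs

$$
(1+o(1))\left(\sqrt{C_{\mathsf S}}+\sqrt{C_{\mathsf L}}\right)^2\frac{G^2R^2}{\varepsilon^2}\qquad(\varepsilon\to0).
$$

For unit costs the coefficient is $4$, compared with $18$ from [1] and $8$ from [2].

For a prescribed order, Theorem 3.2 loses nothing at all.

**THEOREM 5.2 (Exact minimax error for a prescribed order).** *For every $m\ge1$ and every $\sigma\in\{\mathsf S,\mathsf L\}^m$,*

$$
\mathcal E(\sigma)=\tfrac12\,GR\,\min\{\operatorname{tr}P_0:\ (w,\lambda,P)\text{ is a certificate for }\sigma\}.
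$$

*The minimum is attained. With a minimizing certificate, Algorithm 3.1 is exactly minimax optimal among all randomized methods with order $\sigma$.*

*Proof.* See Appendix E. ∎

The minimization is a semidefinite program with $O(m)$ variables and $m$ blocks of size $3\times3$.

## 6. Conclusions and Open Problems

The dimension-free minimax error of projection-free non-smooth convex programming is $(1+o(1))GR\sqrt{1/N+1/K}$ as $N,K\to\infty$, whatever the ratio of the two budgets. For each prescribed order of calls it is determined exactly.

Three questions remain. First, we do not know whether choosing the order adaptively or randomly improves the lower-order term in (1.1). Second, our constant is sharp in terms of the radius $R$ used in [1], and the best constant in terms of the diameter may be smaller. Third, we have not determined the sharp stochastic constant as a joint function of $B$ and $G$.

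## Appendix A. Proof of Theorem 3.2

Fix a run of the algorithm and choose $\bar g\in\partial f(\bar x)$. By (2.2), $\|x^*\|\le1$ and $\|\bar g\|\le1$. Define

$$
\delta=f(x^*)-f(\bar x)-\langle\bar g,x^*-\bar x\rangle\ge0,
$$

$$
M_t=\begin{pmatrix}1-2\langle x^*,y_t\rangle+\|y_t\|^2&\langle x^*-y_t,\bar g-q_t\rangle\\ \langle x^*-y_t,\bar g-q_t\rangle&1-2\langle\bar g,q_t\rangle+\|q_t\|^2\end{pmatrix}.
$$

This is the Gram matrix of $x^*-y_t$ and $\bar g-q_t$ plus $\operatorname{diag}(1-\|x^*\|^2,1-\|\bar g\|^2)$. Hence $M_t\succeq0$.

**LEMMA A.1.** *For $1\le t\le m$,*

$$
\langle P_t,M_t\rangle-\langle P_{t-1},M_{t-1}\rangle\le
\begin{cases}-2w_t\langle\bar g,v_t-x^*\rangle&\text{if }\sigma_t=\mathsf L,\\ 2w_t\delta&\text{if }\sigma_t=\mathsf S.\end{cases}
$$

*Proof.* If $w_t=0$, then $M_t=M_{t-1}$ and $\Delta_t\succeq0$, so the left side is non-positive. Assume $w_t>0$, and write $y,q,M$ for $y_{t-1},q_{t-1},M_{t-1}$.

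Let $r=(\langle x^*-y,u_t\rangle,\langle\bar g-q,u_t\rangle)^\top$. The update gives

$$
M_t=M-\theta_tr^\top-r\theta_t^\top+\|u_t\|^2\theta_t\theta_t^\top .
$$

By (2.1) and (3.1), $P_t\theta_t=\omega_t$ and $\chi_t\stackrel{def}{=}\theta_t^\top P_t\theta_t\in[0,\lambda_t]$. Therefore

$$
\langle P_t,M_t\rangle-\langle P_{t-1},M\rangle=-\langle\Delta_t,M\rangle-2\langle\omega_t,r\rangle+\chi_t\|u_t\|^2. \tag{A.1}
$$

Suppose $\sigma_t=\mathsf L$. Then $\langle\Delta_t,M\rangle=\lambda_tM^{11}-2w_tM^{12}$ and

$$
r^{(2)}=M^{12}+\langle\bar g-q,v_t-x^*\rangle .
$$

Since $\|v_t\|\le1$,

$$
\|u_t\|^2\le1-2\langle v_t,y\rangle+\|y\|^2=M^{11}-2\langle y,v_t-x^*\rangle .
$$

So (A.1) is at most

$$
-2w_t\langle\bar g,v_t-x^*\rangle+2\langle w_tq-\lambda_ty,\ v_t-x^*\rangle .
$$

The last term is non-positive by the choice of $v_t$.

Suppose $\sigma_t=\mathsf S$. Then $\langle\Delta_t,M\rangle=\lambda_tM^{22}+2w_tM^{12}$ and

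$$
r^{(1)}=M^{12}+\langle x^*-y,g_t-\bar g\rangle .
$$

Since $\|g_t\|\le1$,

$$
\|g_t-q\|^2\le1-2\langle g_t,q\rangle+\|q\|^2=M^{22}-2\langle q,g_t-\bar g\rangle. \tag{A.2}
$$

So (A.1) is at most

$$
2\langle w_t(x^*-y)-\lambda_tq,\ g_t-\bar g\rangle=2w_t\langle x^*-z_t,g_t-\bar g\rangle .
$$

Add the sub-gradient inequalities $\langle g_t,x^*-z_t\rangle\le f(x^*)-f(z_t)$ and $\langle\bar g,z_t-\bar x\rangle\le f(z_t)-f(\bar x)$. This gives $\langle x^*-z_t,g_t-\bar g\rangle\le\delta$. ∎

*Proof of Theorem 3.2.* Put $\nu=P_0^{12}$. Since $y_0=q_0=0$, we have $\langle P_0,M_0\rangle=\operatorname{tr}P_0+2\nu\langle\bar g,x^*\rangle$. Also $\langle P_m,M_m\rangle\ge0$. Summing Lemma A.1 and using (3.2),

$$
\begin{aligned}
0&\le\operatorname{tr}P_0+2\nu\langle\bar g,x^*\rangle-2\langle\bar g,\bar x-(1-\nu)x^*\rangle+2\delta\\
&=\operatorname{tr}P_0-2\langle\bar g,\bar x-x^*\rangle+2\delta\\
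&=\operatorname{tr}P_0-2\big(f(\bar x)-f(x^*)\big).
\end{aligned}
$$

This is the claim. ∎

## Appendix B. Proof of Theorem 3.3

**LEMMA B.1.** *Let $N,K\ge1$ and $k=\sqrt K$. Define*

$$
U=\frac{k^2+k}{N},\qquad V=\frac{(N+1)(\frac53k+1)}{k^2+k}.
$$

*Then $U+V\ge2+\ln(N+K)$.*

*Proof.* Put $r=N/k$ and $m=N+K=k^2+kr$. We have $UV\ge\frac53k+1$. Since $5k+3\ge4(k+1)$, we also have $V\ge\frac43r$. Hence

$$
(U+V)^2=\left(U-\tfrac45V\right)^2+\tfrac{18}5UV+\tfrac9{25}V^2\ge6k+\tfrac{18}5+\tfrac{16}{25}r^2\ge6k+3r\ge6\sqrt m .
$$

The middle inequality holds because $4\cdot\frac{18}5\cdot\frac{16}{25}>9$. The last holds because $(k+r/2)^2\ge m$. On the other hand, $\ln x\le x/e$ gives

$$
2+\ln m=4\ln\big(e^{1/2}m^{1/4}\big)\le4e^{-1/2}m^{1/4}.
$$

The claim follows from $16/e<6$. ∎

*Proof of Theorem 3.3.* Let $i_t$ and $j_t$ count the letters $\mathsf S$ and $\mathsf L$ among $\sigma_{t+1},\dots,\sigma_m$. Then

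$$
i_t+j_t=m-t,\qquad c_t=(i_t+1)\alpha-j_t\beta .
$$

*The number of calls.* Rule (3.3) assigns at most $K$ letters $\mathsf L$. Suppose it assigns $\sigma_t=\mathsf S$. If $c_t\le0$, then $(i_t+1)\alpha\le K\beta<1$, so $i_t<N$. Otherwise $j_t=K$, so $i_t=N-t<N$. Thus there are at most $N$ letters $\mathsf S$. As $m=N+K$, both counts are exact. In particular,

$$
c_0=\nu\stackrel{def}{=}1-K\beta=\frac1{1+\sqrt K},\qquad K\beta^2=\nu^2,
$$

and (3.2) holds.

*The recursion for $p_t$.* Put $\varphi_t=p_t-c_t^2$. Equation (3.4) reads

$$
p_{t-1}=p_t+w_t^2+\frac{w_t^2c_t^2}{\varphi_t}. \tag{B.1}
$$

We show $\varphi_t>0$ for $t=m,\dots,1$ by backward induction. If this holds at all indices above $t$, then (B.1) gives

$$
\varphi_t\ge\alpha\beta+(i_t+1)\alpha^2+j_t\beta^2-c_t^2. \tag{B.2}
$$

Call $t\in\{1,\dots,m\}$ *exceptional* if $\sigma_t=\mathsf S$ and $c_t>0$, and *regular* otherwise. An exceptional index has $j_t=K$, and all smaller positive indices are then exceptional too.

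Let $t$ be regular. Backward induction from $c_m=\alpha$ shows that $c_t\in(0,\alpha]$ if $\sigma_t=\mathsf L$, and $c_t\in(-\beta,0]$ if $\sigma_t=\mathsf S$. Hence $|w_tc_t|\le\alpha\beta$. The right side of (B.2) equals

$$
(m-t+1)\alpha\beta+(\alpha-c_t)(\beta+c_t).
$$

So $\varphi_t\ge(m-t+1)\alpha\beta>0$, and

$$
\frac{w_t^2c_t^2}{\varphi_t}\le\frac{\alpha\beta}{m-t+1}. \tag{B.3}
$$

Let $t$ be exceptional. Then $c_t=\nu-t\alpha\in(0,\nu)$, $j_t\beta^2=\nu^2$, and $(i_t+1)\alpha>K\beta=1-\nu$. So (B.2) gives $\varphi_t\ge(1-\nu)\alpha>0$, and

$$
\frac{w_t^2c_t^2}{\varphi_t}\le\frac{\alpha c_t^2}{1-\nu}\le\frac1{1-\nu}\int_{c_t}^{c_{t-1}}c^2\,dc. \tag{B.4}
$$

This completes the induction.

*The certificate.* By (3.5), $a_t,b_t>0$ and $a_tb_t=p_t$. Thus $\det P_t=\varphi_t>0$ for $t\ge1$. If $\sigma_t=\mathsf L$, then

$$
\lambda_t=a_{t-1}-a_t=a_tw_t^2/\varphi_t=\omega_t^\top P_t^{-1}\omega_t .
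$$

If $\sigma_t=\mathsf S$, the same identities hold with $b$ in place of $a$. Together with (2.1) and (3.3), this proves (3.1).

*The error.* By Theorem 3.2, the error is at most $\frac12\operatorname{tr}P_0=\sqrt{p_0}$. The terms (B.3) sum to at most $\alpha\beta(1+\ln m)$. The terms (B.4) sum to at most $\nu^3/(3(1-\nu))=\beta^2\sqrt K/3$. Summing (B.1) and using $(N+1)\alpha^2=\alpha$,

$$
p_0\le\alpha+K\beta^2+\alpha\beta(2+\ln m)+\tfrac13\beta^2\sqrt K .
$$

Now $1/N=\alpha+\alpha/N$ and $1/K=\beta^2(K+2\sqrt K+1)$. Therefore

$$
\frac1N+\frac1K-p_0\ge\frac\alpha N+\beta^2\left(\tfrac53\sqrt K+1\right)-\alpha\beta(2+\ln m)=\alpha\beta\,(U+V-2-\ln m),
$$

which is non-negative by Lemma B.1. ∎

## Appendix C. Proof of Theorem 4.1

After normalization, $f$ is $1$-Lipschitz and the conditional mean of $\|\hat g_t\|^2$ is at most $1+\gamma^2$. Here $\gamma=0$ in part (i) and $\gamma^2=B^2/G^2-1$ in part (ii). Adding $\kappa\ge0$ to every $P_t^{11}$ preserves (3.1) and (3.2). By induction, all iterates have finite second moments.

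Let $g_t\in\partial f(z_t)$ be the conditional mean of $\hat g_t$, and let $\zeta_t=\hat g_t-g_t$. We repeat Appendix A on each sample path. Identity (A.1) and the analysis of the $\mathsf L$ steps are unchanged. At an $\mathsf S$ step,

$$
-2\langle\omega_t,r\rangle+\chi_t\|u_t\|^2=2w_t\langle x^*-y,g_t-q\rangle+\chi_t\big(1-2\langle g_t,q\rangle+\|q\|^2\big)+Z_t,
$$

where

$$
Z_t=2\langle w_t(x^*-y)-\chi_tq,\ \zeta_t\rangle+\chi_t\big(\|\hat g_t\|^2-1\big).
$$

By (A.2), the quantity $1-2\langle g_t,q\rangle+\|q\|^2$ is non-negative. We may therefore increase its coefficient from $\chi_t$ to $\lambda_t$ and continue as in Lemma A.1. Summing gives, on every path,

$$
2\big(f(\bar x)-f(x^*)\big)\le\operatorname{tr}P_0+\sum_{\sigma_t=\mathsf S}Z_t .
$$

The vector $\bar g$ depends on the whole path, but it does not occur in $Z_t$. Conditioning on the past gives $\mathbb E\{Z_t\}\le\chi_t\gamma^2$. When $\gamma=0$, the result now follows from the bound $\sqrt{p_0}\le s$ of Appendix B.

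When $\gamma>0$, we have $P_t\succeq\operatorname{diag}(\kappa,0)$, so $\chi_t\ge\kappa(\theta_t^{(1)})^2$. At an $\mathsf S$ step also $\chi_t=\langle\theta_t,\omega_t\rangle=-\alpha\theta_t^{(1)}$. Hence $\chi_t\le\alpha^2/\kappa$. With $\kappa=\gamma/\sqrt{N+1}$,

$$
2\,\mathbb E\{f(\bar x)-f(x^*)\}\le2s+\kappa+\frac{N\alpha^2\gamma^2}{\kappa}\le2s+\frac{2\gamma}{\sqrt{N+1}} .
$$

Returning to the original units proves (ii). ∎

## Appendix D. Proof of Theorem 5.1

We first reduce the lower bound to a finite construction. Let $\mathcal V$ and $\mathcal H$ be finite subsets of the unit ball of $\mathbb R^d$. Give each element a *rank* in $\{0,\dots,J\}$, where $J\ge1$. For $I\subseteq\{1,\dots,d\}$, call an element *$I$-leading* if no element of the same set with smaller rank agrees with it on the coordinates in $I$.

**DEFINITION D.1.** *Let $\Sigma\subseteq\{\mathsf S,\mathsf L\}^m$. The pair $(\mathcal V,\mathcal H)$ is $\epsilon$-hard for $\Sigma$ if $0\in\mathcal V$ and there are $x^\circ\in\mathcal V$ and $g^\circ\in\mathcal H$ such that:*

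*(H1) $\langle g^\circ,v\rangle\ge\langle h,x^\circ\rangle+\epsilon$ for all $v\in\mathcal V\setminus\{x^\circ\}$ and $h\in\mathcal H$.*

*(H2) The last coordinate of $x^\circ$ is positive, and that of every other $v\in\mathcal V$ is zero.*

*(H3) Each prefix $\sigma$ of a word in $\Sigma$, including the empty and full words, has a set $I_\sigma\subseteq\{1,\dots,d-1\}$, and these sets are non-decreasing along each word. If $\sigma\mathsf L$ is such a prefix, every $I_\sigma$-leading element of $\mathcal V$ is supported in $I_{\sigma\mathsf L}$. If $\sigma\mathsf S$ is such a prefix, every $I_\sigma$-leading element of $\mathcal H$ is supported in $I_{\sigma\mathsf S}$.*

**LEMMA D.2.** *Let $(\mathcal V,\mathcal H)$ be $\epsilon$-hard for $\Sigma$, and let $\xi$ be the last coordinate of $x^\circ$. Let $\eta\in(0,1)$ and $n\ge9J^2(m+1)d/\eta^3$. Every method whose order always lies in $\Sigma$ has expected error at least $(1-\eta)(\epsilon-9\eta/\xi)$ on some normalized instance in $\mathbb R^n$.*

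*Proof.* Put $\rho(u)=\eta(1-\operatorname{rank}(u)/J)$. For an $n\times d$ matrix $U$ with orthonormal columns $U_1,\dots,U_d$, define

$$
\mathcal X_U=\operatorname{conv}\bigcup_{v\in\mathcal V}\big((1-\eta)Uv+\rho(v)\mathbb B\big),\qquad
f_U(z)=\max_{h\in\mathcal H}\big\{(1-\eta)\langle Uh,z\rangle+\rho(h)\|z\|\big\}.
$$

These satisfy (2.2). Read $z/\|z\|$ as $0$ when $z=0$. On a query $z$, the oracles act as follows.

- Oracle $\mathsf S$ selects an $h$ attaining the maximum. It returns that value and $(1-\eta)Uh+\rho(h)z/\|z\|$.
- Oracle $\mathsf L$ selects a $v$ maximizing $-(1-\eta)\langle Uv,z\rangle+\rho(v)\|z\|$. It returns $(1-\eta)Uv-\rho(v)z/\|z\|$.

Ties are broken by a fixed ordering that lists smaller ranks first. Both oracles give valid answers.

*Blind queries select leading elements.* Put $\kappa=\eta/(3J)$. Call $z$ *$I$-blind* if $\sum_{i\notin I}\langle U_i,z\rangle^2\le\kappa^2\|z\|^2$. On an $I$-blind query, the selected element is $I$-leading. For $z=0$ this follows from the tie-breaking rule. For $z\ne0$, suppose $u'$ has smaller rank than $u$ and agrees with it on $I$. Then

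$$
|\langle U(u-u'),z\rangle|\le2\kappa\|z\|<\frac\eta J\|z\|\le\big(\rho(u')-\rho(u)\big)\|z\|,
$$

so $u$ is not selected.

*All queries are blind with high probability.* Draw $U$ uniformly, independently of the seed. Consider a modified run in which, after the prefix $\sigma$, the oracle maximizes only over $I_\sigma$-leading elements.

Fix a prefix $\sigma$. By (H3) and induction on its length, the event that the modified run begins with $\sigma$ is determined by the seed and the columns $(U_i)_{i\in I_\sigma}$. On this event, the same data determine all answers so far. They therefore determine the next query $z$, or the output $z$ if $\sigma$ is a full word. Given these data, the remaining columns form a uniform orthonormal frame in the orthogonal complement of the known ones. Thus the conditional mean of $\sum_{i\notin I_\sigma}\langle U_i,z\rangle^2$ is at most

$$
\frac{d-|I_\sigma|}{n-|I_\sigma|}\|z\|^2\le\frac dn\|z\|^2 .
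$$

Apply Markov's inequality at each of the $m+1$ stages. With probability at least $1-(m+1)d/(n\kappa^2)\ge1-\eta$, every query and the output are blind for the current set $I_\sigma$. On this event the modified run coincides with the true run, by the previous paragraph.

*A blind feasible output has large error.* On this event, almost surely $\hat x\in\mathcal X_U\subseteq\mathbb B$ and $|\langle U_d,\hat x\rangle|\le\kappa$. There is a convex combination $\bar v=\sum_v\pi_vv$ with $\|\hat x-U\bar v\|\le2\eta$. By (H2),

$$
\pi_{x^\circ}\xi=\bar v^{(d)}\le\kappa+2\eta\le3\eta .
$$

Put $F=\max_{h\in\mathcal H}\langle h,x^\circ\rangle\in[-1,1]$. Since $0\in\mathcal V$, the point $\bar v-\pi_{x^\circ}x^\circ$ lies in $\operatorname{conv}(\mathcal V\setminus\{x^\circ\})$. So (H1) gives $\langle g^\circ,\bar v\rangle\ge F+\epsilon-3\eta/\xi$. Therefore

$$
f_U(\hat x)\ge(1-\eta)\langle Ug^\circ,\hat x\rangle\ge\langle g^\circ,\bar v\rangle-3\eta\ge F+\epsilon-3\eta/\xi-3\eta,
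$$

$$
\min_{\mathcal X_U}f_U\le f_U\big((1-\eta)Ux^\circ\big)\le(1-\eta)^2F+\eta\le F+3\eta .
$$

As $\xi\le1$, the error is at least $\epsilon-9\eta/\xi$ on this event. Elsewhere it is non-negative almost surely. The claimed bound thus holds on average over $U$, and hence for some $U$. ∎

*Proof of Theorem 5.1.* Let $\Sigma$ consist of all words with $N$ letters $\mathsf S$ and $K$ letters $\mathsf L$, and let $\epsilon=s/(1+s)$. By Lemma D.2 with $\eta\to0$, it suffices to construct an $\epsilon$-hard pair for $\Sigma$.

*Construction.* With $m=N+K$, set $\epsilon_{\mathsf S}=\epsilon K/m$ and $\epsilon_{\mathsf L}=\epsilon N/m$. Then

$$
\epsilon_{\mathsf S}+\epsilon_{\mathsf L}=\epsilon,\qquad N\epsilon_{\mathsf S}^2+K\epsilon_{\mathsf L}^2=\epsilon^2/s^2=(1-\epsilon)^2. \tag{D.1}
$$

Put

$$
Q=\lceil m/\epsilon_{\mathsf S}\rceil,\qquad \tau=\sqrt{(1-\epsilon)/Q},\qquad \psi_i=1-\epsilon_{\mathsf L}-i\tau^2\quad(i=0,1,2,\dots).
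$$

Note that $\psi_Q=\epsilon_{\mathsf S}>0$. For $0\le i\le Q$, define the positive integers

$$
\ell_i=\left\lceil\frac{\epsilon_{\mathsf L}^2}{\tau^2\psi_i}\right\rceil,\qquad k_i=\left\lceil\frac{\epsilon_{\mathsf S}^2}{\tau^2\psi_i}\right\rceil .
$$

Both are non-decreasing in $i$.

Let $\Pi(\ell)$ be the finite, possibly empty, set of probability vectors in $\mathbb R^Q$ whose entries are multiples of $1/Q!$ and at most $1/\ell$. These sets shrink as $\ell$ grows, and $\|\pi\|^2\le1/\ell$ for $\pi\in\Pi(\ell)$. Let $\operatorname{last}(\pi)$ be the largest index in the support of $\pi$. Let $\mathbf 1_i\in\mathbb R^Q$ have ones in its first $i$ coordinates and zeros elsewhere. In $\mathbb R\times\mathbb R^Q\times\mathbb R^Q\times\mathbb R$, define for $0\le i,j\le Q$

$$
\begin{aligned}
x^\circ&=\big(\sqrt{\epsilon_{\mathsf L}},\ \tau\mathbf 1_Q,\ 0,\ \sqrt{\epsilon_{\mathsf S}}\big),&
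v(i,\pi)&=\big(\sqrt{\epsilon_{\mathsf L}},\ \tau\mathbf 1_i,\ \tfrac{\epsilon_{\mathsf L}}\tau\pi,\ 0\big),&&\pi\in\Pi(\ell_i),\\
g^\circ&=\big(-\sqrt{\epsilon_{\mathsf L}},\ 0,\ \tau\mathbf 1_Q,\ -\sqrt{\epsilon_{\mathsf S}}\big),&
h(j,\pi)&=\big(-\sqrt{\epsilon_{\mathsf L}},\ -\tfrac{\epsilon_{\mathsf S}}\tau\pi,\ \tau\mathbf 1_j,\ 0\big),&&\pi\in\Pi(k_j).
\end{aligned}
$$

Let $\mathcal V$ consist of $0$, $x^\circ$ and all $v(i,\pi)$. Let $\mathcal H$ consist of $g^\circ$ and all $h(j,\pi)$. The ranks are $0$ for the origin, $i+\operatorname{last}(\pi)$ for $v(i,\pi)$, $j+\operatorname{last}(\pi)$ for $h(j,\pi)$, and $J=2Q+1$ for $x^\circ$ and $g^\circ$.

We have $\|x^\circ\|=\|g^\circ\|=1$ and $\|v(i,\pi)\|^2\le\epsilon_{\mathsf L}+i\tau^2+\psi_i=1$. Likewise $\|h(j,\pi)\|\le1$. Moreover, $\langle g^\circ,v\rangle=0$ for all $v\in\mathcal V\setminus\{x^\circ\}$, and $\langle h,x^\circ\rangle=-\epsilon$ for all $h\in\mathcal H$. So (H1) holds, and (H2) is immediate.

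*The state of a prefix.* Give the empty word the state $(0,0)$. Appending $\mathsf L$ changes the state $(i,j)$ to $(i,j+\ell_i)$. Appending $\mathsf S$ changes it to $(i+k_j,j)$. We claim that $i,j\le Q$ along every word of $\Sigma$.

From a state with $i,j\le Q$, the letter $\mathsf L$ lowers the product $\psi_i\psi_j$ by $\psi_i\ell_i\tau^2\le\epsilon_{\mathsf L}^2+\tau^2$. The letter $\mathsf S$ lowers it by $\psi_jk_j\tau^2\le\epsilon_{\mathsf S}^2+\tau^2$. These bounds do not depend on the state, which is why the order is irrelevant. If the claim holds up to some step, then by (D.1) and $m\tau^2\le\epsilon_{\mathsf S}(1-\epsilon)$, the product after the next step is at least

$$
(1-\epsilon_{\mathsf L})^2-(1-\epsilon)^2-\epsilon_{\mathsf S}(1-\epsilon)=\epsilon_{\mathsf S}(1-\epsilon_{\mathsf L}).
$$

The unchanged factor lies in $(0,1-\epsilon_{\mathsf L}]$. So the changed factor is at least $\epsilon_{\mathsf S}=\psi_Q$, and its index is at most $Q$. This proves the claim.

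*Verification of (H3).* For a prefix $\sigma$ with state $(i,j)$, let $I_\sigma$ consist of the first coordinate, the first $i$ coordinates of the first copy of $\mathbb R^Q$, and the first $j$ coordinates of the second copy. Suppose $\sigma\mathsf L$ is also a prefix, so that $j+\ell_i\le Q$. An element of $\mathcal V$ not supported in $I_{\sigma\mathsf L}$ is of one of three kinds. For each kind we give an element of smaller rank that agrees with it on $I_\sigma$.

- For $x^\circ$, take $v(i,\pi)$ with $\pi$ uniform on $\{j+1,\dots,j+\ell_i\}$.
- For $v(i',\pi)$ with $i'>i$, take $v(i,\pi)$. It belongs to $\mathcal V$ because $\Pi(\ell_{i'})\subseteq\Pi(\ell_i)$.
- For $v(i',\pi)$ with $i'\le i$ and $\operatorname{last}(\pi)>j+\ell_i$, keep the first $j$ entries of $\pi$. Place the remaining mass on positions $j+1,j+2,\dots$, filling each in turn up to $1/\ell_{i'}$. This gives $\pi'\in\Pi(\ell_{i'})$ with $\operatorname{last}(\pi')\le j+\ell_{i'}\le j+\ell_i$. Take $v(i',\pi')$.

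Thus every $I_\sigma$-leading element of $\mathcal V$ is supported in $I_{\sigma\mathsf L}$. The same three cases apply to $\mathcal H$ and $\sigma\mathsf S$, after exchanging the two copies of $\mathbb R^Q$, exchanging $i$ with $j$, and replacing $\ell$ by $k$. So (H3) holds. ∎

## Appendix E. Proof of Theorem 5.2

We use the conic duality theorem [4]: if a semidefinite maximization problem is strictly feasible and bounded above, then its dual has an optimal solution and the two values agree.

*A primal program.* The variables are $\epsilon,\delta\in\mathbb R$, symmetric $2\times2$ matrices $M_0,\dots,M_m$, and vectors $r_1,\dots,r_m\in\mathbb R^2$. Put

$$
\Gamma_t=\begin{pmatrix}M_{t-1}-M_t&r_t\\ r_t^\top&A_t\end{pmatrix},\qquad
A_t=\begin{cases}M_{t-1}^{11}&\text{if }\sigma_t=\mathsf L,\\ M_{t-1}^{22}&\text{if }\sigma_t=\mathsf S.\end{cases}
$$

Maximize $2\epsilon$ subject to the following constraints, whose multipliers are shown on the right:

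$$
\begin{aligned}
&1-M_0^{11}\ge0,\qquad 1-M_0^{22}\ge0&&[\,a,\ b\,]\\
&\delta\ge0,\qquad -M_0^{12}-\epsilon-\delta\ge0&&[\,2\mu,\ 2\nu\,]\\
&r_t^{(2)}-M_{t-1}^{12}-\epsilon-\delta\ge0\quad(\sigma_t=\mathsf L)&&[\,2w_t\,]\\
&\delta+M_{t-1}^{12}-r_t^{(1)}\ge0\quad(\sigma_t=\mathsf S)&&[\,2w_t\,]\\
&\Gamma_t\succeq0\quad(1\le t\le m)&&\left[\begin{pmatrix}P_t&-\omega_t\\-\omega_t^\top&\lambda_t\end{pmatrix}\right]\\
&M_m\succeq0&&[\,W\,].
\end{aligned}
$$

The point $M_t=2^{-t-1}I$, $r_t=0$, $\delta=1$, $\epsilon=-2$ is strictly feasible. Every feasible point has $M_0\succeq0$, so $\epsilon\le-M_0^{12}\le1$.

*Its dual.* Set the coefficient of each variable in the Lagrangian to zero.

- The variable $r_t$ forces $\omega_t$ to be as in Definition 3.1.
- The variable $M_m$ gives $W=P_m$.
- The variable $M_{t-1}$, for $2\le t\le m$, gives $P_{t-1}=P_t+\Delta_t$.
- The variable $M_0$ gives $P_1+\Delta_1=\begin{pmatrix}a&\nu\\ \nu&b\end{pmatrix}$. Call this matrix $P_0$.
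- The variables $\epsilon$ and $\delta$ give $\nu+\sum_{\sigma_t=\mathsf L}w_t=1$ and $\mu+\sum_{\sigma_t=\mathsf S}w_t=1$.

The dual objective is $a+b=\operatorname{tr}P_0$. Changing the sign of $\omega_t$ does not affect semidefiniteness of its block, and $a,b\ge0$ follows from the other conditions. So the dual feasible points are exactly the certificates for $\sigma$. By conic duality, the minimum of $\operatorname{tr}P_0$ is attained and equals the primal value, which we denote by $2\epsilon^*$. Theorem 3.2 gives $\mathcal E(\sigma)\le\epsilon^*$.

*A hard pair from a primal point.* Take any strictly feasible primal point. Write $\Gamma_t$ as the Gram matrix of linearly independent vectors $\xi_t,\gamma_t,e_t\in\mathbb R^3$. Write $M_m\succ0$ as the Gram matrix of $\xi_{m+1},\gamma_{m+1}\in\mathbb R^2$, with $\xi_{m+1}=(0,\sqrt{M_m^{11}})$. In $\mathbb R^{3m+2}$, define

$$
\begin{aligned}
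x^\circ&=(\xi_1,\dots,\xi_{m+1}),& v_t&=(\xi_1,\dots,\xi_{t-1},e_t,0,\dots,0)&&(\sigma_t=\mathsf L),\\
g^\circ&=(\gamma_1,\dots,\gamma_{m+1}),& h_t&=(\gamma_1,\dots,\gamma_{t-1},e_t,0,\dots,0)&&(\sigma_t=\mathsf S).
\end{aligned}
$$

Let $\mathcal V=\{0,x^\circ\}\cup\{v_t\}$ and $\mathcal H=\{g^\circ\}\cup\{h_t\}$. Give rank $0$ to the origin, rank $t$ to $v_t$ and $h_t$, and rank $m+1$ to $x^\circ$ and $g^\circ$.

By telescoping, the first $t-1$ blocks of $x^\circ$ and $g^\circ$ have Gram matrix $M_0-M_{t-1}$, and the full vectors have Gram matrix $M_0$. Hence $\|v_t\|^2=\|x^\circ\|^2=M_0^{11}\le1$ and $\|h_t\|^2=\|g^\circ\|^2=M_0^{22}\le1$. The constraints also give

$$
\langle g^\circ,v_t\rangle=M_0^{12}-M_{t-1}^{12}+r_t^{(2)}\ge M_0^{12}+\epsilon+\delta,\qquad \langle g^\circ,0\rangle\ge M_0^{12}+\epsilon+\delta,
$$

$$
\langle h_t,x^\circ\rangle=M_0^{12}-M_{t-1}^{12}+r_t^{(1)}\le M_0^{12}+\delta,\qquad \langle g^\circ,x^\circ\rangle\le M_0^{12}+\delta .
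$$

This proves (H1), and (H2) holds by the choice of $\xi_{m+1}$.

For (H3), assign the first $3t$ coordinates to the prefix of length $t$. If $\sigma_t=\mathsf L$, every element of $\mathcal V$ with rank above $t$ agrees with $v_t$ on the first $3(t-1)$ coordinates, so it is not leading. The other elements are supported in the first $3t$ coordinates. If $\sigma_t=\mathsf S$, the same argument applies to $\mathcal H$ and $h_t$.

The pair is therefore $\epsilon$-hard for $\{\sigma\}$, and Lemma D.2 with $\eta\to0$ gives $\mathcal E(\sigma)\ge\epsilon$. Strictly feasible points are dense in the feasible set, so $\mathcal E(\sigma)\ge\epsilon^*$. ∎
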